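\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\na}[1]{|#1|_{\circ}}

\begin{document}

\title{\LARGE Laplacian Multiplicities and the Critical Dimension of the Multiagent Coordination Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this report, we ask in how many variables the Multiagent Coordination Optimization (MCO) algorithm can find an exact minimizer on a given communication graph. Let $m_2$ and $m_q$ be the multiplicities of the smallest nonzero and the largest Laplacian eigenvalue. For a class of graphs containing all connected vertex-transitive graphs, and for constant coefficients whose damping is weaker than their attraction, the answer is exactly $\max\{2m_2,m_q\}$. Up to this dimension, suitably tuned MCO converges geometrically to the minimizer of any smooth strongly convex function. Above it, MCO misses the minimizer for almost all coefficients and initial swarms, even on the sphere function. An arbitrarily small randomization of the coefficients changes the answer to $\max\{m_2,m_q\}$. Thus a ring, however many agents it has, can handle four variables with constant coefficients and two with randomized ones. The proof of failure shows, by algebraic independence, that near ties between agents are rare along every switching sequence.
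\end{abstract}

\section{Introduction}

Particle Swarm Optimization (PSO) \cite{KE} moves a population of candidate solutions by comparing their objective values. Such a population may settle at a point that is not a minimizer \cite{BE,LW}. Schmitt and Wanka \cite{SW} proved that PSO finds local optima in one dimension, and modified the algorithm to treat higher dimensions. Ra{\ss}, Schmitt, and Wanka \cite{RSW} identified a mechanism of failure: the swarm shrinks faster in some coordinates than in others, and these coordinates cease to influence the comparisons. Their almost sure stagnation theorem is conditional on modeling assumptions supported by experiments. More recent work gives convergence to a prescribed accuracy \cite{BHK}, and obstructions for swarms initialized in an invariant subspace \cite{Vr}.

The Multiagent Coordination Optimization (MCO) algorithm of Zhang and Hui \cite{ZH} couples the positions and velocities of its agents through a graph Laplacian. Hui and Zhang \cite{HZ,HZ2} treat it as a switched linear system and give sufficient conditions for all agents to converge to a common vector. Their theorems do not relate this vector to the minimizer. This leads to the following question: \emph{for a given communication graph, what is the largest dimension in which the limit of MCO can be the minimizer?}

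A swarm of $q$ agents stays in an affine subspace of dimension at most $2q$, so one might expect the answer to grow with $q$. In this report, we show that it is set by two eigenvalue multiplicities instead (Theorem~\ref{main}). We also bound the probability that any agent ever comes near the minimizer. To our knowledge, this is the first result that determines a critical dimension of a swarm optimizer from its communication graph. For MCO, it establishes a mechanism of the kind proposed in \cite{RSW} without assumptions on the trajectories.

Several ideas come from elsewhere. That averaging on a network flattens a configuration onto its slowest mode is known from opinion dynamics \cite{DVZ}. Our positive result uses a descent estimate of the type common in direct search \cite{BGR}, and the swarm acts like the decaying dither of unbiased extremum seeking \cite{YDK}. Our negative result is modeled on the multiplicity entropy of piecewise affine maps \cite{Bu}, whose vanishing for generic parameters is used in \cite{GP}. The main new difficulty is that an arbitrarily thin direction of the swarm can still decide a comparison that is nearly tied. Lemmas~\ref{tieD}--\ref{near} show that this is rare.

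Section~\ref{mp} collects facts about graphs and matrix products. Section~\ref{alg} states the algorithm and separates the shape of the swarm from its center. The theorems are proved in Section~\ref{ca} and evaluated on standard topologies in Section~\ref{ev}. Section~\ref{co} lists what remains open.

\section{Mathematical Preliminaries}\label{mp}

Let $\mathcal G$ be a connected undirected graph on $q\ge2$ nodes, with neighbor sets $\mathcal N^i$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_q$. Let $\Sigma$ be the set of nonzero eigenvalues, $P_\lambda$ the orthogonal projection onto the eigenspace of $\lambda$, and $m(\lambda)$ its rank. Put $m_2=m(\lambda_2)$ and $m_q=m(\lambda_q)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $Y_i$ for the $i$th row of a matrix $Y$, regarded as a vector. Constants $C$ may change from line to line.

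\begin{definition}
The graph $\mathcal G$ is \emph{nonnodal} if neither $P_{\lambda_2}$ nor $P_{\lambda_q}$ has a zero row.
\end{definition}

Vertex-transitive graphs are nonnodal, since all rows of $P_\lambda$ then have the same length. The next two lemmas concern products $M_t=A_{t-1}\cdots A_0$ of real $2\times2$ matrices.

\begin{lemma}\label{pert}
Let $A$ have spectral radius $\rho$, and let its eigenvalues be nonreal or of different moduli. There are a nonempty open cone $\mathcal C$ and a constant $C$, locally bounded in $A$, with the following property. If $\varepsilon>0$, all $A_t$ are close enough to $A$, and $u\in\mathcal C$ is a unit vector, then there is a sequence $\sigma_t$ with
\[
\sigma_0=1,\qquad |\sigma_{t+1}/\sigma_t-\rho|\le\varepsilon,\qquad C^{-1}\sigma_t\le|M_tu|\le C\sigma_t .
\]
The same holds with $\|M_t\|$ in place of $|M_tu|$.
\end{lemma}

\begin{IEEEproof}
In the nonreal case, measure $M_tu$ in a basis in which $A/\rho$ is a rotation. In the real case, use eigencoordinates $(y_1,y_2)$ with $y_1$ dominant. Matrices near $A$ preserve the cone $|y_2|<|y_1|$, and on it they multiply $|y_1|$ by a number near $\rho$. For $\|M_t\|$, take the maximum of the sequences belonging to two independent vectors of $\mathcal C$.
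\end{IEEEproof}

The following is the combination of Furstenberg's theorem and the multiplicative ergodic theorem that we need.

\begin{lemma}[\cite{Fu,Os}]\label{furst}
Let $A_t$ be independent and identically distributed (i.i.d.) with compact support in $GL_2(\R)$. Suppose that the group generated by the matrices $|\det A|^{-1/2}A$, with $A$ in the support, is unbounded and leaves no nonempty finite set of lines invariant. Then almost surely there are a line $\mathcal L$ and $\beta>0$ such that $|M_tu|=O(e^{-\beta t}\|M_t\|)$ for $u\in\mathcal L$. Consequently, $|M_tu|\asymp\|M_t\|$ for $u\notin\mathcal L$.
\end{lemma}

\section{Multiagent Coordination Optimization Algorithm}\label{alg}

\subsection{The Iteration and Its Coefficients}

For $f:\R^n\to\R$, the MCO iteration of \cite{HZ} is
\begin{align}
v_i(t+1)&=v_i(t)+\sum_{k\in\mathcal N^i}\big[\eta_t(v_k(t)-v_i(t))+\mu_t(x_k(t)-x_i(t))\big]+\kappa_t(p(t)-x_i(t)),\label{m1}\\
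x_i(t+1)&=x_i(t)+v_i(t+1),\\
p(t+1)&=p(t)+\theta_t(x_{j_t}(t)-p(t)).\label{m3}
\end{align}
Here $j_t$ is the smallest index minimizing $f(x_j(t))$. We have $\theta_t=1$ if $f(x_{j_t}(t))<f(p(t))$, and $\theta_t=\kappa_t$ otherwise. As in the convergence theorem of \cite{HZ}, all agents share the triple $\cc_t=(\eta_t,\mu_t,\kappa_t)$. The \emph{initial swarm} is $(x(0),v(0),p(0))\in\R^{(2q+1)n}$.

Each step selects one of $2q$ symbols, namely $j_t$ and the alternative for $\theta_t$. A sequence of symbols is an \emph{itinerary}. For given coefficients and initial swarm, the first $t$ symbols determine the state at time $t$. A statement about every itinerary includes those that no objective produces.

Define
\begin{gather*}
\mathcal P=\{(\eta,\mu,\kappa):\ \eta>0,\ \mu>0,\ \eta\lambda_2<\kappa<1\},\\
\chi_\lambda(z)=\chi_0(z)+\lambda\big((\eta+\mu)z-\eta\big),\qquad \chi_0(z)=z^2-(2-\kappa)z+1 .
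\end{gather*}

\begin{definition}
A triple $\cc\in\mathcal P$ is \emph{admissible} if the $2|\Sigma|$ roots of the polynomials $\chi_\lambda$, $\lambda\in\Sigma$, satisfy $0<|z|<1$, and two of them have equal modulus only if they are the nonreal roots of one $\chi_\lambda$.
\end{definition}

Admissibility is an open condition. For admissible $\cc$, let $\zeta_\lambda,\zeta'_\lambda$ be the roots of $\chi_\lambda$, with $\rho_\lambda=|\zeta_\lambda|\ge|\zeta_\lambda'|$. Let $\lambda_*$ maximize $\rho_\lambda$. \emph{From now on, an omitted index $\lambda$ means $\lambda_*$.}

\begin{lemma}\label{adm}
$i$) Almost every $\cc\in\mathcal P$ is admissible or gives some $\chi_\lambda$, $\lambda\in\Sigma$, a root of modulus at least one.

$ii$) If $\cc$ is admissible, then $\rho^2>1-\kappa$ and $\lambda_*\in\{\lambda_2,\lambda_q\}$. If also $\zeta\notin\R$, then $\lambda_*=\lambda_2$.
\end{lemma}

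\begin{IEEEproof}
$i$) The roots of $\chi_0$ are nonreal with positive real part. For $\lambda\ne\lambda'$, a common root of $\chi_\lambda$ and $\chi_{\lambda'}$ would be a real root of $\chi_0$, so there is none. Nonreal roots of $\chi_\lambda$ have modulus $\sqrt{1-\eta\lambda}$. Hence any other failure of admissibility forces the vanishing of $1-\eta\lambda$, of the discriminant of $\chi_\lambda$, or of the resultant of $\chi_\lambda(z)$ with $\chi_{\lambda'}(-z)$ or with $z^2-(1-\eta\lambda')$, for some $\lambda,\lambda'\in\Sigma$. For fixed $\kappa$, these are polynomials in $(\eta,\mu)$ that do not vanish at $(0,0)$.

$ii$) We have $\rho^2\ge\rho_{\lambda_2}^2\ge1-\eta\lambda_2>1-\kappa$. If $\zeta\notin\R$, then $\rho^2=1-\eta\lambda_*$, which forces $\lambda_*=\lambda_2$. Finally, both roots of a real polynomial $z^2-az+b$ have modulus at most $r$ exactly when $|b|\le r^2$ and $|a|r\le r^2+b$. This condition is convex and $\chi_\lambda$ is affine in $\lambda$, so $\rho_\lambda\le\max\{\rho_{\lambda_2},\rho_{\lambda_q}\}$.
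\end{IEEEproof}

We consider two regimes for an admissible triple $\cc$, and attach an integer $d$ to each.
\begin{itemize}
\item[(D)] $\cc_t=\cc$ for all $t$. Here $d=2m(\lambda_*)$ if $\zeta\notin\R$, and $d=m(\lambda_*)$ otherwise.
\item[(R)] The $\cc_t$ are i.i.d., independent of the initial swarm, with a density supported in a sufficiently small compact neighborhood $\Omega$ of $\cc$. Here $d=m(\lambda_*)$.
\end{itemize}

\subsection{Shape and Center of the Swarm}

Let $x(t)\in\R^{q\times n}$ have rows $x_i(t)$, and put $x(-1)=x(0)-v(0)$. Let $\bar x,\bar v$ be the averages over the agents. Define $X^\lambda(t)=P_\lambda x(t)$ and $\delta(t)=\sum_{\lambda\in\Sigma}X^\lambda(t)$, so that $\delta_i=x_i-\bar x$. The projection $P_\lambda$ removes $p$ from (\ref{m1}). Hence each entry of $X^\lambda$ solves
\begin{equation}\label{rec}
\begin{bmatrix}a_{t+1}\\a_t\end{bmatrix}=A_\lambda(\cc_t)\begin{bmatrix}a_t\\a_{t-1}\end{bmatrix},\qquad
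A_\lambda(\cc)=\begin{bmatrix}2-\kappa-(\eta+\mu)\lambda&\eta\lambda-1\\1&0\end{bmatrix},
\end{equation}
whatever the itinerary. The characteristic polynomial of $A_\lambda(\cc)$ is $\chi_\lambda$. We write $M^\lambda_t$ for the products of these matrices. For the center, put $z=p+\bar v$ and $w=\bar x-z$. Averaging (\ref{m1})--(\ref{m3}) gives
\begin{align}
\bar v(t+1)&=(1-\kappa_t)\bar v(t)-\kappa_tw(t),\qquad w(t+1)=(1-\theta_t)(\bar v(t)+w(t))-\theta_t\delta_{j_t}(t),\label{vw}\\
z(t+1)&=z(t)+\kappa_t\delta_{j_t}(t)+(\theta_t-\kappa_t)(x_{j_t}(t)-p(t)).\label{z}
\end{align}

\begin{lemma}\label{center}
Let $0<\kappa<1$ and $\sqrt{1-\kappa}<\tau<1$, and let all $\kappa_t$ be close enough to $\kappa$, depending on $\tau$. Let $\Pi$ be an orthogonal projection of $\R^n$. Suppose that $|\Pi\delta_i(t)|\le B\sigma_t$ for all $i,t$, where $\sigma_0=1$ and $\tau<\rho_-\le\sigma_{t+1}/\sigma_t$. Then for every itinerary,
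\[
|\Pi(x_i(t)-z(t))|+|\Pi(p(t)-z(t))|+|\Pi(z(t+1)-z(t))|\le C\sigma_t .
\]
The constant depends only on $\kappa$ and on upper bounds for $B$, $(\rho_--\tau)^{-1}$, $|\bar v(0)|$, and $|w(0)|$.
\end{lemma}

\begin{IEEEproof}
Use the norm $((1-\kappa)|\bar v|^2+\kappa|w|^2)^{1/2}$. The identity
\[
(1-\kappa)|(1-\kappa)\bar v-\kappa w|^2+\kappa(1-\kappa)^2|\bar v+w|^2=(1-\kappa)\big[(1-\kappa)|\bar v|^2+\kappa|w|^2\big]
\]
shows that the homogeneous part of (\ref{vw}) has norm at most $\sqrt{1-\kappa}$ when $\kappa_t=\kappa$ and $\theta_t\in\{\kappa,1\}$. By continuity, its norm is at most $\tau$ for $\kappa_t$ near $\kappa$. The norm $N_t$ of $(\Pi\bar v(t),\Pi w(t))$ thus satisfies $N_{t+1}\le\tau N_t+B\sigma_t$, and so $N_t\le(N_0+B/(\rho_--\tau))\sigma_t$. Now use $x_i-z=w+\delta_i$, $p-z=-\bar v$, and (\ref{z}).
\end{IEEEproof}

Next, we show that the swarm flattens onto a subspace of dimension at most $d$.

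\begin{lemma}\label{shape}
In (D), and almost surely in (R), there are $\beta>0$ and, for each $\lambda\in\Sigma$, a positive sequence $r^\lambda_t$, a scalar solution $a^\lambda_t$ of (\ref{rec}), and a matrix $U^\lambda=\omega_0^\lambda X^\lambda(0)+\omega_1^\lambda X^\lambda(-1)$ with the following properties.
\begin{itemize}
\item[$i$)] The pair $(\omega^\lambda_0,\omega^\lambda_1)$ is nonzero and does not depend on the initial swarm. In (R), this pair and $a^\lambda_t$ are real. In (D), the pair is $(1,-\zeta_\lambda')$ and $a^\lambda_t$ is a multiple of $\zeta_\lambda^t$, real if $\zeta_\lambda$ is real.
\item[$ii$)] $X^\lambda(t)=\mathrm{Re}(a^\lambda_tU^\lambda)+O(r^\lambda_te^{-\beta t})$ and $|a^\lambda_t|+|a^\lambda_{t-1}|\asymp\|M_t^\lambda\|\asymp r^\lambda_t$.
\item[$iii$)] The ratios $r^\lambda_{t+1}/r^\lambda_t$ lie in a compact subset of $(0,1)$, and $r_t^\lambda=O(r_t^{\lambda'}e^{-\beta t})$ if $\rho_\lambda<\rho_{\lambda'}$.
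\item[$iv$)] There is a subspace $V$ with $\dim V\le d$ such that, uniformly over all itineraries, $z(t)$ has a limit $z_\infty$ and
\begin{equation}\label{track}
|x_i(t)-z_\infty|,\ |p(t)-z_\infty|,\ |\bar v(t)|\le r_t/2,\qquad \mathrm{dist}(z_\infty-z(t),V)\le Cr_te^{-\beta t}.
\end{equation}
\end{itemize}
The required smallness of $\Omega$ depends only on $\cc$ and $\mathcal G$.
\end{lemma}

\begin{IEEEproof}
In (D), take $r^\lambda_t=\rho_\lambda^t$. Then $i$)--$iii$) follow from
\begin{equation}\label{explicit}
(\zeta_\lambda-\zeta'_\lambda)X^\lambda(t)=\zeta_\lambda^{t+1}\big(X^\lambda(0)-\zeta'_\lambda X^\lambda(-1)\big)-(\zeta'_\lambda)^{t+1}\big(X^\lambda(0)-\zeta_\lambda X^\lambda(-1)\big).
\end{equation}

In (R), Lemma~\ref{pert} gives $r_t^\lambda\asymp\|M^\lambda_t\|$ with ratios as close to $\rho_\lambda$ as we wish, which proves $iii$). The matrices $A_\lambda$ are invertible on $\Omega$. The support of $\cc_t$ has positive measure, so it contains two triples that differ only in $\mu$. For the corresponding matrices $A,A'$, which have equal determinants, $A^{-1}A'$ and $A'A^{-1}$ are nontrivial lower and upper triangular unipotent matrices. Hence Lemma~\ref{furst} applies. Let $(\omega_0^\lambda,\omega_1^\lambda)=(a_0^\lambda,a_{-1}^\lambda)$ be a unit vector orthogonal to $\mathcal L$. Splitting $\R^2$ along this vector and $\mathcal L$ proves $i$) and $ii$).

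For $iv$), let $V$ be spanned by the real and imaginary parts of the rows of $U$. Since $U$ has rank at most $m(\lambda_*)$, we have $\dim V\le d$. By Lemma~\ref{adm}, we can fix $\sqrt{1-\kappa}<\tau<\rho$ and take $\Omega$ and $\beta$ so small that $\inf_te^{-\beta}r_{t+1}/r_t>\tau$. Apply Lemma~\ref{center} with $\Pi=I$ and $\sigma_t=r_t$, and then with the projection onto $V^\perp$ and $\sigma_t=r_te^{-\beta t}$. Summing the increments of $z$ and multiplying $r_t$ by a large constant gives (\ref{track}).
\end{IEEEproof}

\section{Convergence Analysis}\label{ca}

\subsection{Convergence to the Minimizer}

Let $\mathcal F(K,R)$ be the class of $\nu$-strongly convex functions with $\Lambda$-Lipschitz gradient, for some $\Lambda/\nu\le K$, whose minimizer satisfies $|x^*|\le R$. We first show that a swarm which shrinks slowly and does not flatten finds $x^*$.

\begin{lemma}\label{descent}
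For $\kappa^0\in(0,1)$ and $B,b>0$ there is $b_0>0$ with the following property. Suppose that $|\kappa_t-\kappa^0|\le b_0$, that $|\bar x(0)|,|\bar v(0)|,|p(0)|\le B$, and that
\begin{equation}\label{exc}
\|\delta(t)\|\le B\sigma_t,\qquad|\delta(t)g|+|\delta(t+1)g|\ge b\sigma_t|g|\qquad(t\ge0,\ g\in\R^n),
\end{equation}
where $\sigma_0=1$ and $\rho_-\le\sigma_{t+1}/\sigma_t\le1$. If $1-\rho_-\le b_0/(K+\sqrt KR)$, then for every $f\in\mathcal F(K,R)$, all $x_i(t)$ and $p(t)$ equal $x^*+O(\sigma_t)$.
\end{lemma}

\begin{IEEEproof}
For small $b_0$, Lemma~\ref{center} applies with a constant depending only on $\kappa^0$ and $B$. Fix $t$ and put $g=\nabla f(z(t))$. The points $x_i(s),p(s)$, $s\in\{t,t+1\}$, and $z(t+2)$ lie within $C\sigma_t$ of $z(t)$. At these points, $f$ differs from its tangent plane at $z(t)$ by at most $C\Lambda\sigma_t^2$. The choice of $j_s$ and the identity $\sum_i\delta_i=0$ therefore give
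\[
g\cdot\delta_{j_s}(s)\le\min_ig\cdot\delta_i(s)+C\Lambda\sigma_t^2\le-q^{-3/2}|\delta(s)g|+C\Lambda\sigma_t^2 .
\]
If $\theta_s\ne\kappa_s$, then $f(x_{j_s}(s))<f(p(s))$, so $g\cdot(x_{j_s}(s)-p(s))\le C\Lambda\sigma_t^2$. By (\ref{z}) and (\ref{exc}), there are $b_1,C_1>0$, independent of $f$, such that
\[
f(z(t+2))\le f(z(t))-b_1\sigma_t|g|+C_1\Lambda\sigma_t^2 .
\]
Put $F_t=(f(z(t))-f(x^*))/(\nu\sigma_t^2)$. Strong convexity gives $|g|\ge\nu\sigma_t\sqrt{F_t}$, and hence
\[
\rho_-^4F_{t+2}\le F_t-b_1\sqrt{F_t}+C_1K .
\]
Let $M=\max\{F_0,\,2C_1K,\,(2C_1K/b_1)^2,\,b_1^2\}$, so that $\sqrt M\le C(K+\sqrt KR)$. The right-hand side is convex in $F_t$. At $F_t=0$ and at $F_t=M$ it is at most $M(1-b_1/(2\sqrt M))$, which is at most $\rho_-^4M$ when $b_0$ is small. Thus $F_t\le M$, and $|z(t)-x^*|\le\sqrt{2M}\sigma_t$, for all even $t$. Lemma~\ref{center} completes the proof.
\end{IEEEproof}

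Slow shrinking occurs near two types of marginally stable triples $\cc^0$, both with $0<\kappa<1$:
\begin{align*}
\text{type I:}\quad&\cc^0=(0,\mu,\kappa),\quad 0<\mu\lambda_q<4-\kappa,&&\lambda^0=\lambda_2,\quad d^0=2m_2;\\
\text{type II:}\quad&\cc^0=\big(\eta,\ (4-\kappa)/\lambda_q-2\eta,\ \kappa\big),\quad0<\eta\lambda_q<\kappa,&&\lambda^0=\lambda_q,\quad d^0=m_q .
\end{align*}
At a triple of type I, all roots are nonreal, and nearby $\rho_\lambda=\sqrt{1-\eta\lambda}$. Near a triple of type II, we have $\chi_\lambda(1)>0$ and $0<\chi_\lambda(0)<1$. So both roots of $\chi_\lambda$ lie in the open unit disk exactly when $\chi_\lambda(-1)=4-\kappa-(2\eta+\mu)\lambda>0$. At the triple itself this holds for $\lambda<\lambda_q$, and the roots of $\chi_{\lambda_q}$ are $-1$ and $\eta\lambda_q-1$. In both cases, admissible triples accumulate at $\cc^0$. Those near $\cc^0$ have $\lambda_*=\lambda^0$, and $\rho\to1$ as $\cc\to\cc^0$.

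\begin{theorem}\label{success}
Fix $K$, $R$, and a triple $\cc^0$ of type I or II. Say that MCO \emph{succeeds} if all $x_i(t)$ and $p(t)$ converge geometrically to $x^*$ for every $f\in\mathcal F(K,R)$.
\begin{itemize}
\item[C1)] Let $n\le d^0$. For almost every initial swarm, MCO succeeds in (D) for all admissible $\cc$ close enough to $\cc^0$.
\item[C2)] Let $n\le m(\lambda^0)$, and consider (R) with $\cc$ close enough to $\cc^0$. For every $\varepsilon>0$, there is a nonempty open set of initial swarms from which MCO succeeds with probability at least $1-\varepsilon$.
\item[C3)] Let $n<m_2$, and let $\cc^0$ be of type I. For almost every initial swarm and all admissible $\cc$ close enough to $\cc^0$, MCO succeeds for every sequence $\cc_t$ in a small enough neighborhood of $\cc$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{descent}, it suffices to verify (\ref{exc}) with ratios $\sigma_{t+1}/\sigma_t$ close to $\rho$ and with $B,b$ uniform as $\cc\to\cc^0$.

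C1) Take $\sigma_t=\rho^t$. The roots of modulus one at $\cc^0$ are simple, so the upper bound is uniform. By (\ref{explicit}), $X(t+1)-\zeta'X(t)=\zeta^{t+1}U$, and hence
\[
|\delta(t)g|+|\delta(t+1)g|\ge\rho^{t+1}|Ug| .
\]
It remains to check that the limit of $U=X(0)-\zeta'X(-1)$ at $\cc^0$ is injective on $\R^n$. For type II, it is a generic real $m_q\times n$ matrix in a basis of the eigenspace. For type I, the limit of $\zeta'$ is nonreal, so a real null vector must satisfy the $2m_2$ generic equations $X(0)g=X(-1)g=0$. In both cases there is no nonzero solution for almost every initial swarm.

C2) Let $Y\in\R^{q\times n}$ have orthonormal columns in the eigenspace of $\lambda^0$. Only countably many lines equal the random line $\mathcal L$ of this mode with positive probability. Choose a unit vector $u=(u_0,u_1)\in\mathcal C$ outside them, and take $\sigma_t\asymp|M_tu|$ from Lemma~\ref{pert}. For the initial swarm $x(0)=u_0Y$, $x(-1)=u_1Y$, $p(0)=0$, the matrix $\delta(t)$ is $Y$ times the first coordinate of $M_tu$. So (\ref{exc}) holds with uniform $B,b$. By Lemmas~\ref{furst} and~\ref{shape}, $\sup_{t,\lambda}\|M_t^\lambda\|/\sigma_t$ is almost surely finite, and hence below some fixed constant with probability at least $1-\varepsilon$. On this event, (\ref{exc}) holds with $2B$ and $b/2$ throughout a fixed neighborhood of the chosen initial swarm.

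C3) The $m_2\times n$ matrices of rank less than $n$ have codimension $m_2-n+1\ge2$. So for almost every initial swarm, every nontrivial real combination of $X(0)$ and $X(-1)$ is injective. By compactness, $|X(t)g|+|X(t+1)g|\ge b'\|M_{t+1}\||g|$, where $b'>0$ depends only on the initial swarm. Lemma~\ref{pert} gives $\sigma_t\asymp\|M_t\|$ and $\|M^\lambda_t\|\le C\sigma_t$ with uniform constants.
\end{IEEEproof}

\subsection{Scarcity of Ties}

In this subsection, $\mathcal G$ is nonnodal and $H\ne0$ is a fixed real symmetric matrix. We use the bilinear form $\ip{u}{u'}=u^{\mathrm T}Hu'$ on $\mathbb C^n$, without conjugation. For $i\ne k$, let $\lambda(i,k)$ maximize $\rho_\lambda$ among the $\lambda\in\Sigma$ for which rows $i$ and $k$ of $P_\lambda$ differ. This is the slowest mode that distinguishes the two agents. The following objects will arise as limits of magnified trajectories.

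\begin{definition}
A \emph{model run} consists of a coefficient sequence (equal to $\cc$ in (D), with values in $\Omega$ in (R)), an arbitrary itinerary, arbitrary vectors $\bar x(0),\bar v(0),p(0)$, and nonzero solutions $a_s^\lambda$ of (\ref{rec}) of the form in Lemma~\ref{shape}$i$). It evolves by
\begin{gather*}
D^\lambda(s)=\mathrm{Re}(a^\lambda_sU^\lambda),\qquad x_i(s)=\bar x(s)+D_i(s),\qquad p(s+1)=p(s)+\theta_s(x_{j_s}(s)-p(s)),\\
\bar v(s+1)=\bar v(s)+\kappa_s(p(s)-\bar x(s)),\qquad\bar x(s+1)=\bar x(s)+\bar v(s+1).
\end{gather*}
A time $s$ is a \emph{tie} if one of the following quantities vanishes at $s$:
\[
\Phi_i=\ip{x_i-p}{x_i+p},\qquad\Phi_{ik}=\ip{D^\lambda_i-D^\lambda_k}{x_i+x_k}\quad(i\ne k,\ \lambda=\lambda(i,k)).
\]
\end{definition}

The center responds to the shape with a delay. Let $[s]$ stand for any linear combination of $\bar x(0),\bar v(0),p(0)$ and the $D_i(s')$, $0\le s'\le s$, whose coefficients are integer polynomials in $\kappa_0,\kappa_1,\dots$. By induction,
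\begin{equation}\label{delay}
p(s)=[s-1],\qquad\bar x(s)=\kappa_{s-1}\theta_{s-2}D_{j_{s-2}}(s-2)+[s-3]\qquad(s\ge2).
\end{equation}

We impose the following conditions for all $j$ and all $i\ne k$, with $\lambda=\lambda(i,k)$:
\begin{align}
\text{in (D):}\quad&\ip{X_j(0)}{X_j(0)}\ne0,\qquad\ip{X^\lambda_i(s)-X^\lambda_k(s)}{X_j(0)}\ne0\quad(s=0,-1);\label{ND}\\
\text{in (R):}\quad&\ip{U_j}{U_j}\ne0,\qquad\ip{U^\lambda_i-U^\lambda_k}{U_j}\ne0 .\label{NR}
\end{align}
They hold for almost every initial swarm. Indeed, each expression has the form $\ip{Y^{\mathrm T}u}{Y^{\mathrm T}u'}$, where $Y\in\R^{2q\times n}$ stacks $x(0)$ and $x(-1)$. The vectors $u,u'$ are nonzero by nonnodality and the choice of $\lambda(i,k)$. The expression is thus a nonzero polynomial in $Y$, as a suitable $Y$ of rank one shows.

In (D), let $\mathbb K$ be the field generated by $\kappa$, $\Sigma$, and the entries of $H$ and of all $X^\lambda(0),X^\lambda(-1)$. This field is countable, so almost every pair $(\eta,\mu)$ is algebraically independent over it. The next proof uses an absolute value in which the swarm expands, so that the most recent term of each comparison dominates.

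\begin{lemma}\label{tieD}
In (D), assume (\ref{ND}) and that $\eta,\mu$ are algebraically independent over $\mathbb K$. Then every model run has finitely many ties.
\end{lemma}

\begin{IEEEproof}
Since $\mathbb K(\eta,\mu)=\mathbb K(\zeta+\zeta',\zeta\zeta')$, the numbers $\zeta,\zeta'$ are algebraically independent over $\mathbb K$. On $\mathbb K(\zeta')(\zeta)$, put $\na{F}=2^{\deg_\zeta F}$. A non-Archimedean absolute value extends to every extension field, by the Gauss norm for transcendental steps and the extension theorem for algebraic steps \cite{EP}. We extend $\na{\cdot}$ to $\mathbb C$ and call it the \emph{size}. The size of a vector is the largest size of its entries. Nonzero elements of $\mathbb K(\zeta')$ have size $1$, and $\zeta$ has size $2$.

We have $D_i(s)=\alpha\zeta^sU_i+\alpha'(\zeta')^s\overline{U_i}$ with $\alpha\ne0$, where $\alpha'=0$ if $\zeta$ is real. The second term has constant size. Put $\Gamma_s=2^s\na{\alpha}$. For large $s$, (\ref{delay}) gives
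\begin{equation}\label{sizes}
\na{p(s)}\le\Gamma_{s-1},\quad\na{\bar x(s)-\kappa\theta_{s-2}\alpha\zeta^{s-2}U_{j_{s-2}}}\le\Gamma_{s-3},\quad\na{x_i(s)-\alpha\zeta^sU_i}\le\Gamma_{s-2}.
\end{equation}
Fix $i\ne k$ and $\lambda=\lambda(i,k)$, and put $W_l=X^\lambda_i(-l)-X^\lambda_k(-l)$ for $l=0,1$. By (\ref{ND}), the numbers
\begin{equation}\label{units}
\ip{U_j}{U_j},\qquad\ip{W_0-\zeta'W_1}{U_j},\qquad\ip{W_1}{U_j}
\end{equation}
are polynomials in $\zeta'$ over $\mathbb K$ with nonzero constant term. Hence they have size $1$. In particular, $\na{\Phi_i(s)}=\Gamma_s^2\ne0$ for large $s$. For $\Phi_{ik}$ there are two cases.

\emph{Case 1.} $\lambda=\lambda_*$. Then $U_i-U_k=W_0-\zeta'W_1$ and
\[
\Phi_{ik}=\big(\ip{D_i}{D_i}-\ip{D_k}{D_k}\big)+2\ip{D_i-D_k}{\bar x}.
\]
For large $s$, the first term has size $\Gamma_s^2$ if $\ip{U_i}{U_i}\ne\ip{U_k}{U_k}$, and size $O(\Gamma_s)$ otherwise. By (\ref{sizes}) and (\ref{units}), the second has size exactly $\Gamma_s^2/4$. The terms cannot cancel.

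\emph{Case 2.} $\lambda\ne\lambda_*$. Then $x_i=x_k$ in the model run. With $h=\lambda/\lambda_*$, we have $\chi_\lambda=(1-h)\chi_0+h\chi_{\lambda_*}$. So the sum and the product of the roots of $\chi_\lambda$ both have size $2$, and the roots can be named $\xi,\xi'$ with $\na{\xi}=2$ and $\na{\xi'}=1$. Moreover, $(\zeta'-\xi)(\zeta'-\xi')=(1-h)\chi_0(\zeta')$ gives $\na{\zeta'-\xi'}\le1/2$. By Lemma~\ref{shape}$i$), there are constants $(\alpha_1,\alpha_2)\ne(0,0)$ such that
\[
\Phi_{ik}(s)=\alpha_1\xi^s\ip{W_0-\xi'W_1}{x_i(s)}+\alpha_2(\xi')^s\ip{W_0-\xi W_1}{x_i(s)} .
\]
By (\ref{sizes}) and (\ref{units}), the two terms have sizes $2^s\na{\alpha_1}\Gamma_s$ and $2\na{\alpha_2}\Gamma_s$. These differ for large $s$, so $\Phi_{ik}(s)\neq0$.
\end{IEEEproof}

With random coefficients, a transcendence degree count replaces the absolute value.

\begin{lemma}\label{tieR}
There is $J=J(q,n)$ with the following property in (R). If the $3\ell$ entries of $\cc_0,\dots,\cc_{\ell-1}$ are algebraically independent over $\mathbb Q$, then every model run, with any real matrices $U^\lambda$ satisfying (\ref{NR}), has at most $J$ ties in $[0,\ell)$.
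\end{lemma}

\begin{IEEEproof}
Let $\mathbb F_0$ be the field generated by $\eta_s,\kappa_s$ for $s<\ell$, together with $\Sigma$, the entries of $H$ and of the $U^\lambda$, and the initial values of the run. Its transcendence degree is at most $2\ell+J_0$, where $J_0=J_0(q,n)$. Put $\mathbb F_s=\mathbb F_0(\mu_0,\dots,\mu_{s-1})$, and call $s<\ell$ \emph{free} if $\mu_s$ is transcendental over $\mathbb F_s$. Since $\mathbb F_\ell$ has transcendence degree at least $3\ell$, all but at most $J_0$ times are free.

By (\ref{rec}), $a_s^\lambda\in\mathbb F_s$ and $a^\lambda_{s+1}\in-\lambda a_s^\lambda\mu_s+\mathbb F_s$. Let $s$ be free. If $a^\lambda_s\ne0$, then $a^\lambda_{s+1}$ is transcendental over $\mathbb F_s$. If $a_s^\lambda=0$, then $a_{s+1}^\lambda\ne0$, because the solution is nonzero. In either case $a^\lambda_{s+1}\ne0$.

Now suppose that $s-4,\dots,s-1$ are free. Then every $a^\lambda_s$ is transcendental over $\mathbb F_{s-1}$, and $a_{s-2}$ is transcendental over $\mathbb F_{s-3}$. By (\ref{delay}), $\Phi_i(s)$ is a quadratic polynomial in $a_s$ over $\mathbb F_{s-1}$ with leading coefficient $\ip{U_i}{U_i}$, so it is nonzero. For $\lambda=\lambda(i,k)$ and $W=U^\lambda_i-U^\lambda_k$,
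\[
\Phi_{ik}(s)/a_s^\lambda=\ip{W}{U_i+U_k}a_s+2\ip{W}{\bar x(s)}.
\]
By (\ref{delay}) and (\ref{NR}), the last term is a polynomial of degree exactly one in $a_{s-2}$ over $\mathbb F_{s-3}$. It is therefore a nonzero element of $\mathbb F_{s-1}$, and $\Phi_{ik}(s)\ne0$. Hence $J=4J_0+4$ suffices.
\end{IEEEproof}

We return to the actual iteration. For an itinerary and a point $y\in\R^n$, define the \emph{margin} at time $t$ by
\[
\Delta(t)=\min\left\{\min_{i\ne k}\frac{|\ip{x_i-x_k}{x_i+x_k-2y}|}{r_t^{\lambda(i,k)}r_t},\ \min_i\frac{|\ip{x_i-p}{x_i+p-2y}|}{r_t^2}\right\}.
\]

\begin{lemma}\label{near}
The following holds in (D) under the hypotheses of Lemma~\ref{tieD}, and almost surely in (R) for all initial swarms satisfying (\ref{NR}). For every $\varepsilon>0$ there are $\Delta_\varepsilon>0$ and $C_\varepsilon$ such that, for every $T$, every itinerary, and every $y$ with $|z_\infty-y|\le r_T$,
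\[
\#\{t<T:\Delta(t)<\Delta_\varepsilon\}\le\varepsilon T+C_\varepsilon .
\]
\end{lemma}

\begin{IEEEproof}
We use a magnification argument. Take times $t_N\to\infty$, itineraries, and points $y_N$ with $|z_\infty-y_N|\le r_{t_N}$. Shift time by $t_N$. Divide $\bar x-y_N$, $\bar v$, and $p-y_N$ by $r_{t_N}$, and divide $a^\lambda$ by $r^\lambda_{t_N}$. By Lemma~\ref{shape}, the new initial values are bounded, and those of $a^\lambda$ are bounded away from zero as pairs. Along a subsequence, these values, the symbols, and the coefficients converge to those of a model run. Also $(x_i-x_k)(t_N+s)/r_{t_N}^\lambda\to(D_i^\lambda-D_k^\lambda)(s)$ for $\lambda=\lambda(i,k)$, since slower modes cancel and faster modes are negligible. Thus, if $\Delta(t_N+s)\to0$, then $s$ is a tie of the model run.

\emph{Regime (D).} We claim that there is $N$ with the following property. For every itinerary, every $t\ge N$, and every $y$ with $|z_\infty-y|\le r_t$, there is $\ell\in\{1,\dots,N\}$ such that $\Delta<1/N$ at no more than $\varepsilon\ell$ times in $[t,t+\ell)$. Otherwise, take a counterexample for each $N$ and magnify. We may assume that the indicator of $\Delta(t_N+s)<1/N$ converges for each $s$. The limit has more than $\varepsilon\ell$ ties in $[0,\ell)$ for every $\ell$, contrary to Lemma~\ref{tieD}. Covering $[N,T)$ by consecutive intervals given by the claim bounds the count by $N+\varepsilon(T+N)$.

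\emph{Regime (R).} Let $\varepsilon$ be rational, and choose $\ell\ge2J/\varepsilon$. For an integer $N$, consider model runs in which the matrices $U^\lambda$ and the initial values are bounded by $N$, while $|a_0^\lambda|+|a_{-1}^\lambda|$ and the moduli of the expressions in (\ref{NR}) are at least $1/N$. Let $\mathcal B_N\subset\Omega^\ell$ be the set of coefficient blocks for which some such run has more than $J$ ties in $[0,\ell)$. This set is compact, and it has measure zero by Lemma~\ref{tieR}. Choose an open neighborhood $\mathcal O_N$ of it with probability less than $\varepsilon/2$. By the strong law of large numbers, almost surely, for all $\varepsilon$ and $N$, the limiting fraction of blocks $(\cc_{k\ell},\dots,\cc_{k\ell+\ell-1})$ in $\mathcal O_N$ is less than $\varepsilon/2$.

Fix such a realization and an initial swarm. Choose $N$ so that all magnified limits satisfy the bounds above. There is $\Delta_\varepsilon>0$ such that each sufficiently late block outside $\mathcal O_N$, starting at a time $t$ with $|z_\infty-y|\le r_t$, has at most $J$ margins below $\Delta_\varepsilon$. Otherwise, magnification would produce a block of $\mathcal B_N$ in the closed complement of $\mathcal O_N$. Each of the two kinds of blocks now contributes at most $\varepsilon T/2+C_\varepsilon$ to the count.
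\end{IEEEproof}

\subsection{The Critical Dimension}

We can now bound the set of minimizers that a given swarm is able to approach.

\begin{theorem}\label{failure}
Let $\mathcal G$ be nonnodal, and let $f\in C^2(\R^n)$ satisfy $\nabla f(0)=0$ and $H=\nabla^2f(0)\ne0$. Let $E_r$ be the set of $y\in\R^n$ for which MCO, applied to $f(\cdot-y)$, has some $x_i(t)$ or $p(t)$ within distance $r$ of $y$ at some time. The following holds for almost every initial swarm, in (D) for almost every admissible $\cc$, and in (R) almost surely. For all $\varepsilon>0$ and $0<r<1$, the set $E_r$ can be covered by $C_\varepsilon r^{-d-\varepsilon}$ balls of radius $r$. In particular,
\[
\mathrm{vol}(E_r)\le C_\varepsilon r^{\,n-d-\varepsilon}.
\]
\end{theorem}

\begin{IEEEproof}
By Fubini's theorem, we may fix coefficients and an initial swarm for which Lemmas~\ref{shape} and~\ref{near} hold. Each $y$ determines an itinerary and a limit $z_\infty(y)$. Put $S_r=\{y:|z_\infty(y)-y|\le r\}$.

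\emph{Step 1.} We show that the points of $S_{r_T}$ in any ball of radius $r_T$ have at most $C_\varepsilon(2q)^{\varepsilon T}$ different itineraries of length $T$. Cover the ball by $C_\varepsilon$ sets of diameter $b_\varepsilon r_T$, where $b_\varepsilon>0$ is chosen below. Let $y,y'\in S_{r_T}$ lie in one of these sets and share their first $t<T$ symbols. Their states at time $t$ coincide. If $x,x'$ are two of the points $x_i(t),p(t)$, then (\ref{track}) and $\nabla f(u)=Hu+o(|u|)$ give
\[
f(x-y')-f(x'-y')=\tfrac12\ip{x-x'}{x+x'-2y}+\big(O(b_\varepsilon)+o(1)\big)r_t|x-x'| .
\]
Here $o(1)\to0$ uniformly as $t\to\infty$, and the formula also holds with $y'=y$. Moreover, $|x_i-x_k|\le Cr_t^{\lambda(i,k)}$ and $|x_i-p|\le r_t$. Choose $b_\varepsilon$ small and $t_\varepsilon$ large in terms of $\Delta_\varepsilon$. If $t\ge t_\varepsilon$ and the margin of $y$ is at least $\Delta_\varepsilon$, then all comparisons have the same strict outcome for $y$ and $y'$. Their next symbols then agree.

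The itineraries from one small set form a tree with at most $2q$ children per node. By Lemma~\ref{near}, each branch has at most $\varepsilon T+C_\varepsilon$ nodes with more than one child. Such a tree has at most $(2q)^{\varepsilon T+C_\varepsilon}$ leaves.

\emph{Step 2.} Let $Q(r)\ge1$ be the least number of balls of radius $r$ covering $S_r$, and put
\[
\bar d=\limsup_{r\to0}\frac{\log Q(r)}{\log(1/r)} .
\]
The set $S_1$ is bounded by (\ref{track}), so $\bar d\le n$. For small $r$, choose $T$ with $r_{T+1}<r\le r_T$. By Lemma~\ref{shape}$iii$), there are $C_2,\gamma>0$, independent of $\varepsilon$, such that $(2q)^T\le r^{-C_2}$ and $r_Te^{-\beta T}\le Cr^{1+\gamma}$.

By (\ref{track}), each $y\in S_{r^{1+\gamma}}$ lies within $Cr^{1+\gamma}$ of the affine space $z(T)+V$. This space depends only on the first $T$ symbols. Inside a ball of radius $r$, such a neighborhood is covered by $Cr^{-\gamma d}$ balls of radius $r^{1+\gamma}$. Since $S_{r^{1+\gamma}}\subset S_r\subset S_{r_T}$, Step 1 gives
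\[
Q(r^{1+\gamma})\le C_\varepsilon\,r^{-C_2\varepsilon-\gamma d}\,Q(r).
\]
Thus $(1+\gamma)\bar d\le C_2\varepsilon+\gamma d+\bar d$ for every $\varepsilon>0$, and so $\bar d\le d$.

\emph{Step 3.} Now choose $T$ with $r_{T+1}<2r\le r_T$. Suppose that $y$ is approached within $r$ at time $t$. By (\ref{track}), $y\in S_{r_{\min\{t,T\}}}$. Those $y$ with $t\ge T$ are therefore covered by $CQ(r_T)$ balls of radius $r$. For each $t<T$, Step 1 leaves at most $C_\varepsilon Q(r_t)(2q)^{\varepsilon t}$ possible states at time $t$. Each state supplies $q+1$ centers of balls of radius $r$. Summing over $t<T=O(\log(1/r))$, using Step 2, and renaming $\varepsilon$ proves the theorem.
\end{IEEEproof}

The main result follows by combining the two theorems.

\begin{theorem}\label{main}
Assume that:
\begin{itemize}
\item[H1)] $\mathcal G$ is connected and nonnodal;
\item[H2)] $f\in C^2(\R^n)$ is strongly convex with Lipschitz gradient;
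\item[H3)] the initial swarm is drawn from an everywhere positive density.
\end{itemize}
Let $\pi$ be the probability that all agents converge to the minimizer of $f$.
\begin{itemize}
\item[C1)] For constant coefficients, the set $\{\cc\in\mathcal P:\pi>0\}$ has positive Lebesgue measure if and only if
\[
n\le\max\{2m_2,m_q\}.
\]
\item[C2)] If $n\le\max\{m_2,m_q\}$, then $\pi>0$ in (R) for a nonempty open set of admissible $\cc$. If $n>\max\{m_2,m_q\}$, then $\pi=0$ in (R) for every admissible $\cc$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The iteration is Borel measurable in the coefficients and the initial swarm. The positive assertions thus follow from Theorem~\ref{success} and Fubini's theorem.

For the negative assertions, Lemma~\ref{adm}$ii$) gives $d<n$ for every admissible triple. Assume $x^*=0$. By Theorem~\ref{failure}, for almost all coefficients and initial swarms, $\bigcap_{r>0}E_r$ is a null set. Translating $f$ by $y$ is equivalent to translating all $x_i(0)$ and $p(0)$ by $-y$. Fubini's theorem and the translation invariance of Lebesgue measure now give $\pi=0$, for almost every admissible $\cc$ in (D), and in (R). By Lemma~\ref{adm}$i$), almost every remaining constant triple has a root of modulus at least one. In that case $\delta(t)\not\to0$ for almost every initial swarm, by (\ref{rec}).
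\end{IEEEproof}

\begin{remark}
The proof gives more when $n>d$ in the setting of Theorem~\ref{failure}. Almost surely, all points ever evaluated stay a positive distance from the minimizer, so recording the best one does not help. Convexity is not used in this direction. If $f$ has only nondegenerate critical points, of which there are then countably many, the limit of MCO is almost surely not a critical point. \hfill$\blacklozenge$
\end{remark}

\begin{remark}
The failure is not caused by an invariant subspace. By (\ref{rec}), the linear map from the initial swarm to the centered matrix $\delta(t)$ is onto. Hence, for $q>n$, the agents almost surely span $\R^n$ affinely at every time. \hfill$\blacklozenge$
\end{remark}

\section{Evaluation on Standard Topologies}\label{ev}

The table evaluates Theorem~\ref{main} from the standard Laplacian spectra. All the graphs except the path are vertex-transitive. The two relevant eigenvectors of the path have entries $\cos(\pi k(i-\frac12)/q)$ with $k=1$ and $k=q-1$, and these do not vanish when $q$ is even.

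\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&&&\multicolumn{2}{c|}{Critical dimension}\\
Graph&$m_2$&$m_q$&Constant&Randomized\\\hline
Path, $q$ even&$1$&$1$&$2$&$1$\\
Ring, $q\ge3$&$2$&$\le2$&$4$&$2$\\
$k\times k$ torus, $k\ge3$&$4$&$\le4$&$8$&$4$\\
Hypercube, $q=2^k$&$k$&$1$&$2k$&$k$\\
Rook's graph $K_k\,\square\,K_k$, $k\ge5$&$2k-2$&$(k-1)^2$&$(k-1)^2$&$(k-1)^2$\\
Complete graph&$q-1$&$q-1$&$2q-2$&$q-1$\\\hline
\end{tabular}
\end{center}

Consider $n=30$, the dimension of the benchmarks in \cite{HZ}. A complete graph needs $16$ agents with constant coefficients and $31$ in regime (R). No ring or square torus is large enough. For rook's graphs with $k\ge6$, the critical dimension is reached only by making the largest eigenvalue the slowest mode.

\section{Conclusion}\label{co}

In this report, the largest dimension in which MCO converges to an exact minimizer was shown to be $\max\{2m_2,m_q\}$ for constant coefficients and $\max\{m_2,m_q\}$ after a small randomization. The upper bounds assume a fixed nonnodal graph, coefficients shared by all agents, and $\eta\lambda_2<\kappa<1$. We have not treated stronger damping, randomization over a wide range, or the implementation in \cite{HZ} that draws separate coefficients for each agent. The constants in Theorem~\ref{failure} come from compactness, so the typical size of the residual error also remains to be determined.

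\end{document}
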